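# THE MAXIMUM INDUCED BIPARTITE SUBGRAPH PROBLEM AND THE TREE-INDEPENDENCE NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem of finding an induced bipartite subgraph of maximum weight in an $n$-node graph whose nodes and edges carry weights of arbitrary sign. We prove that, on any class of graphs, the associated polytope has extended formulations of size $2^{n^{o(1)}}$ if and only if the class has tree-independence number $n^{o(1)}$. Provided that satisfiability of formulas of length $m$ requires circuits of size $2^{m^{\Omega(1)}}$, the same condition characterizes the classes on which the problem can be solved in time $2^{n^{o(1)}}$. For classes closed under adding simplicial nodes of degree one or two, both characterizations also hold for the problem of Cornaz and Mahjoub, which has only nonnegative edge weights. The proofs rest on a structural theorem: for every $\varepsilon>0$ there is a $\delta>0$ such that every sufficiently large graph with tree-independence number at least $n^\varepsilon$ has a bipartite induced minor of treewidth at least $n^\delta$.

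**Key words.** induced bipartite subgraph, edge weight, tree-independence number, induced minor, extended formulation

**AMS subject classifications.** 05C83, 05C85, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with nonnegative edge weights. The *maximum induced bipartite subgraph problem* (MIBSP) asks for a set $W\subseteq V$ such that $G[W]$ is bipartite and its edges have the largest possible total weight. In the *general MIBSP*, the nodes are weighted as well, and all weights may have either sign. The *tree-independence number* $\mathrm{tw}_\alpha(G)$ is the least $k$ such that $G$ has a tree decomposition in which no bag contains a stable set of size $k+1$.

Cornaz and Mahjoub [7] introduced the MIBSP and gave a linear relaxation in the edge variables that can be solved in polynomial time. They showed that it is integral only for bipartite graphs. They contrasted this with the noninduced problem, whose standard relaxation is exact on the large class characterized by Guenin [14]. This leaves open the question of which graphs allow any small linear formulation, or any fast algorithm, for the induced problem.

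In this paper we answer this question at the subexponential scale. For an arbitrary class of graphs, the polytope of the general MIBSP has extended formulations of size $2^{n^{o(1)}}$ if and only if $\mathrm{tw}_\alpha(G)\le n^{o(1)}$ on the class. Under a hypothesis on the circuit complexity of satisfiability, stated in section 5, this is also the condition for solvability in time $2^{n^{o(1)}}$. Both statements hold for the MIBSP itself if the class is *closed under attachments*, that is, under adding a new node whose neighborhood is one node or the two ends of an edge (Theorem 5.4). Examples are planar graphs, perfect graphs, and every class defined by forbidding induced subgraphs without simplicial nodes. Some such assumption is needed, as the MIBSP is trivial on bipartite graphs.

The main step is Theorem 4.1: if $\mathrm{tw}_\alpha(G)\ge n^\varepsilon$ and $n$ is large, then $G$ has a bipartite induced minor of treewidth at least $n^\delta$, where $\delta>0$ depends only on $\varepsilon$. No assumption is made on the degrees or the cliques of $G$.

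The polytope of the problem with node weights only has been studied by Barahona and Mahjoub [2] and by Fouilhoux and Mahjoub [12]. The tree-independence number is due to Yolov [20] and to Dallard, Milanič, and Štorgel [9]. A small value is known to suffice for many induced subgraph problems [9], [17], and our upper bounds use the standard argument. Our contribution is the converse. Converses of this kind are known for treewidth in binary polynomial optimization [1], [10], [11]. There, an unwanted edge can be neutralized by giving it weight zero. Here it cannot, since it may still close an odd cycle.

On the structural side, Korhonen [15] proved that graphs of bounded degree and large treewidth have large grids as induced minors. Chudnovsky, Codsi, Fischer, and Lokshtanov [6] showed, for fixed $t$, that excluding $K_{t,t}$ and the $t\times t$ wall as induced minors gives subpolynomial treewidth when the clique number is bounded. Recently Chudnovsky, Codsi, E S, and Lokshtanov [5] obtained the corresponding bound on the tree-independence number with no restriction on cliques. These theorems provide obstructions of unbounded order, whereas our lower bounds need order $n^\delta$. For this, bicliques and walls are not enough. A random bipartite graph of density $1/2$ has linear tree-independence number, but its induced matchings and balanced bicliques have logarithmic size, and hence so do these two obstructions. Our Lemma 4.2 follows the scheme of [6], with the dependence on the obstruction made polynomial. Lemmas 4.5 and 4.7 allow us to use it in arbitrary graphs.

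Section 2 collects notation and the results we quote. In section 3 we study certain two-colored subgraphs, called frames. Section 4 proves the structural theorem. Section 5 derives the polyhedral and algorithmic consequences.

## 2. Definitions, notation, and preliminary results

### 2.1. Definitions and notation

Graphs are finite and simple. We write $E[W]$ for the edge set of $G[W]$ and $\alpha(W)$ for the largest size of a stable set in $W$. Two node sets are *anticomplete* if they are disjoint and no edge joins them. If $\mathcal P$ is a partition of $V$ into connected sets, $G/\mathcal P$ is obtained by contracting each part. An *induced minor* is obtained by deleting nodes and contracting edges. We let
$$b(G)=\max\{\mathrm{tw}(H): H\text{ is a bipartite induced minor of }G\},$$
where tw denotes treewidth. This parameter does not increase under taking induced minors.

As in [7], an edge set is *independent* if the ends of its edges induce a bipartite graph, and *dependent* otherwise. Writing $\chi$ for incidence vectors, we consider the polytopes
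$$
\begin{aligned}
\mathrm{NE}(G)&=\mathrm{conv}\{(\chi^W,\chi^{E[W]}): G[W]\text{ is bipartite}\},\\
\mathrm{IBSP}(G)&=\mathrm{conv}\{\chi^{E[W]}: G[W]\text{ is bipartite}\},\\
\mathrm{IND}(G)&=\mathrm{conv}\{\chi^I: I\subseteq E\text{ is independent}\},\\
\mathrm{COR}(G)&=\mathrm{conv}\{(\chi^W,\chi^{E[W]}): W\subseteq V\}.
\end{aligned}
$$
The first belongs to the general MIBSP, the second is the polytope studied in [7], and the third is the integer hull of the relaxation given there. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in an extended formulation of $P$. It does not increase under taking faces or affine images.

The graph $G^\triangle$ is obtained from $G$ by adding a pendant edge at every node and, for every edge $e$, a node $g_e$ adjacent to both ends of $e$, together with a pendant edge at $g_e$. A class closed under attachments contains $G^\triangle$ whenever it contains $G$.

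### 2.2. Treewidth and induced minors

The following facts are standard.

REMARK 2.1. *Let $\mathrm{tw}(G)\le r$. Then $G$ is $(r+1)$-colorable and has at most $r|V|$ edges. For any nonnegative node weights, one can delete at most $r+1$ nodes so that each component has at most half of the total weight. For any real $x\ge1$, one can delete at most $(r+1)x$ nodes so that each component has at most $|V|/x$ nodes.*

*Conversely, suppose that for every $A\subseteq V$ one can delete at most $k$ nodes so that each component contains at most half of $A$. Then $\mathrm{tw}(G)\le4k$.*

We quote four theorems. Throughout, $k\ge2$ is an integer.

THEOREM 2.2 (Chekuri and Chuzhoy [4]). *There is an integer $C_0$ such that every graph of treewidth at least $k^{C_0}$ has the $k\times k$ grid as a minor, and has a subgraph of maximum degree at most three and treewidth at least $k$.*

THEOREM 2.3 (Korhonen [15]; see also [3, Theorem 1]). *For every $\Delta$ there is a $C$ such that every graph of maximum degree at most $\Delta$ and treewidth at least $k^C$ has every planar graph with at most $k$ nodes as an induced minor.*

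THEOREM 2.4 (Korhonen and Lokshtanov [16]). *If $G$ has $n\ge2$ nodes and $H$ is not an induced minor of $G$, then one can delete $O\big(\log n\sqrt{(|V(H)|+|E(H)|)\,|E(G)|}\big)$ nodes so that each component has at most $2n/3$ nodes. The implied constant is absolute.*

THEOREM 2.5 (Aboulker et al. [1]). *For planar graphs $J$, $\mathrm{xc}(\mathrm{COR}(J))\ge2^{\Omega(\mathrm{tw}(J))}$.*

There are 3-connected planar cubic graphs with treewidth at least $k$ and $O(k^2)$ nodes. Moreover, a planar graph with $k$ nodes is a minor of a grid of side $O(k)$, and a minor of maximum degree three is a topological minor. So Theorem 2.2 gives the following.

REMARK 2.6. *There are 3-connected planar cubic graphs $\Gamma_k$ with $k^{O(1)}$ nodes and the following property. After the deletion of any one node or edge, $\Gamma_k$ has treewidth greater than $k$ and contains, for every planar cubic graph $J$ with at most $k$ nodes, a subdivision of $J$ in which each edge is subdivided at least twice.*

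The next lemma is the contraction technique of [15], in essentially the form given in [3].

LEMMA 2.7. *Let $\mathcal P$ be a partition of $V$ into connected sets with $\mathrm{tw}(G/\mathcal P)\ge k^{C_0}$. Then there is a set $U\subseteq V$ such that $\mathrm{tw}(G[U])\ge k$ and $G[U\cap P]$ has maximum degree at most three for all $P\in\mathcal P$.*

*Proof.* Take a subgraph $H$ of $G/\mathcal P$ of maximum degree at most three and treewidth at least $k$. Represent each of its edges by an edge of $G$. In each part, keep a minimal connected set containing the ends of these edges that lie in the part; there are at most three such ends. The kept nodes induce a graph with $H$ as a minor. If a kept node $v$ had four kept neighbors in its part, shortest paths from $v$ to the ends would miss one of them, contradicting minimality. □

## 3. Frames

Let $J$ be a cubic graph. A *skeleton* of $J$ in $G$ is a subgraph consisting of a *junction* for each node of $J$ and a *link* for each edge of $J$. The junctions are pairwise disjoint, and each is a single node or a triangle. The link of $uv$ is a path between the junctions of $u$ and $v$, whose inner nodes lie in no junction and in no other link. At a triangle junction, the three links end in three different nodes.

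DEFINITION 3.1. *A* frame *of $J$ in $G$ is a skeleton $\Phi$ of $J$ together with a coloring of its nodes in two colors such that*

(1) *every monochromatic edge of $G[V(\Phi)]$ belongs to $\Phi$, and*

(2) *every link contains a bichromatic edge.*

*The frame is* clean *if every edge of $G[V(\Phi)]$ incident to a triangle junction belongs to $\Phi$.*

Suppose that $J$ contains a subdivision of a cubic graph $J'$. We *restrict* $\Phi$ to it by keeping the links of its edges and the triangle edges joining two of their ends. This gives a skeleton of $J'$. An edge of $\Phi$ between two kept nodes is lost only if it forms a whole link by itself. In a frame such an edge is bichromatic. Hence a restriction of a frame is a frame, and a restriction of a clean frame is clean.

LEMMA 3.2. *If $G$ contains a frame of $J$, then $b(G)\ge\mathrm{tw}(J)$.*

*Proof.* Contracting the monochromatic components of $G[V(\Phi)]$ gives a bipartite induced minor $H$. Deleting one bichromatic edge from each link splits $\Phi$ into one connected piece for each node of $J$. By (1), each piece is a union of monochromatic components. Thus $J$ is a minor of $H$. □

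LEMMA 3.3. *For every $\Delta$ there is a $C$ with the following property. Suppose that $V$ is partitioned into sets $V_1,V_2$, each inducing a graph of maximum degree at most $\Delta$. If $\mathrm{tw}(G)\ge k^C$, then $G$ contains a frame of every planar cubic graph $J$ with at most $k$ nodes.*

*Proof.* We start with a standard observation.

CLAIM 1. *Let $J'$ be cubic, and suppose that $H$ has as an induced minor the graph obtained by subdividing each edge of $J'$ three times. Then $H$ has an induced subgraph which is a skeleton of $J'$ in which every link has an inner node.*

*Proof.* Let $B_v$ be the branch set of $v\in V(J')$. For each edge $e=uv$, take a shortest path from $B_u$ to $B_v$ through the three branch sets on $e$. It has at least three inner nodes; let $m_e$ be the second. In the graph induced by the sets $B_v$ and these paths, each $m_e$ has degree two. Deleting the nodes $m_e$ leaves one component $D_v$ for each $v$.

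Let $m_1,m_2,m_3$ be the deleted nodes adjacent to $D_v$. Take a shortest path $P$ from $m_1$ to $m_2$ through $D_v$. Then take a shortest path in $D_v+m_3$ from $m_3$ to a node $z$ with a neighbor on $P$. If $z$ has just one neighbor on $P$, this neighbor is the junction. If it has just two and they are adjacent, they form a triangle junction with $z$. Otherwise, delete the nodes of $P$ strictly between the first and last neighbors of $z$, and take $z$ as the junction. ◊

By Theorem 2.3 and Claim 1, there is an $\ell=k^{O(1)}$ such that, if $\mathrm{tw}(G[V_i])\ge\ell$, then $G[V_i]$ contains such an induced skeleton of $J$. Coloring one inner node of each link red and all other nodes blue makes it a frame. So assume that $\mathrm{tw}(G[V_i])<\ell$ for $i=1,2$, and color $G$ according to $V_1,V_2$.

Let $aa'$ be an edge of $\Gamma_\ell$. Obtain $J'$ from $J$ by replacing each edge $uv$ by a copy of $\Gamma_\ell-aa'$ and the edges $ua,a'v$. Then $J'$ is planar and cubic, and it has $k^{O(1)}$ nodes. Let $H$ be the union of $G[V_1]$, $G[V_2]$, and a subgraph of $G$ of maximum degree at most three and largest possible treewidth. The degrees in $H$ are at most $\Delta+3$. If $C$ is large enough, Theorems 2.2 and 2.3 show that $H$ contains an induced skeleton of $J'$ as in Claim 1.

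Consider an edge $uv$ of $J$ and a node $o$ on the link of $ua$. The links of the copy of $\Gamma_\ell-aa'$ induce a graph of treewidth greater than $\ell$. So one of them contains a node whose color differs from that of $o$. As $\Gamma_\ell$ is 2-connected, the corresponding edge lies on a path from $a$ to $a'$ in the copy. These paths determine a subdivision of $J$ in $J'$, and the restriction of the skeleton to it satisfies (2). The restriction is induced in $H$, and $H$ contains all monochromatic edges of $G$, so it also satisfies (1). □

Taking $J$ of treewidth greater than $b(G)$ and using Lemma 3.2, we get the following.

COROLLARY 3.4. *If $V$ can be partitioned into two sets inducing graphs of maximum degree at most $\Delta$, then $\mathrm{tw}(G)\le(b(G)+2)^C$, where $C$ depends only on $\Delta$.*

For the polyhedral results we will need control over the edges incident to triangle junctions.

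THEOREM 3.5. *There is a $C$ such that, if $b(G)\ge k^C$, then $G$ contains a clean frame of every planar cubic graph $J$ with at most $k$ nodes.*

*Proof.* Let $\Gamma=\Gamma_k$ and fix a node $\omega$ of $\Gamma$. Obtain a planar cubic graph $J'$ by replacing each node $v$ of $J$ by a copy $\Gamma^v$ of $\Gamma-\omega$. The three edges at $v$ take the place of the three edges at $\omega$.

Apply Lemma 2.7 to the branch sets of a bipartite induced minor of treewidth $b(G)$. In the resulting induced subgraph, the branch sets of each side together induce a graph of maximum degree at most three. Hence, for $C$ large enough, Lemma 3.3 shows that $G$ contains a frame of $J'$. Let $\Phi$ be one with the fewest nodes. Let $X_v$ be the set of nodes in the junctions and links of $\Gamma^v$.

Suppose that, for some $v$, every edge of $G[X_v]$ incident to a triangle junction belongs to $\Phi$. Then the restriction of $\Phi$ to a subdivision of $J$ in $\Gamma^v$ is clean. So assume that there is no such $v$.

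For each $v$ we will find three paths that start at a common node of $X_v$, are otherwise disjoint, and leave $X_v$ along its three outgoing links. They will contain all monochromatic edges between their nodes. Joining these paths along the outgoing links gives a frame of $J$ without triangle junctions, which is clean.

If some node $t$ of $\Gamma^v$ has a single node as its junction, we follow three internally disjoint paths from $t$ to $\omega$ in $\Gamma$, as in a restriction. Suppose therefore that all junctions of $\Gamma^v$ are triangles. There is an edge $az\notin E(\Phi)$ with $z\in X_v$ and with $a$ in the junction of a node $t$ of $\Gamma^v$. By (1), $az$ is bichromatic. Let $e=tt'$ be the edge of $\Gamma$ whose link ends at $a$.

CLAIM 1. *The node $z$ is not on the link of $e$ and, if $t'\ne\omega$, not in the junction of $t'$.*

*Proof.* If $z$ is on the link, replace its subpath from $a$ to $z$ by the edge $az$. Now suppose that the junction of $t'$ is $\{a',z,z'\}$, where $a'$ is the end of the link. Delete $a'$ and the inner nodes of the link. Take $az$ as the new link and $\{z\}$ as the new junction, and extend the link ending at $z'$ by $z'z$. Either operation gives a frame of $J'$ with fewer nodes. ◊

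If $z$ lies in a junction, let $\zeta$ be the corresponding node of $\Gamma$; then $\zeta\ne t,t'$. Otherwise $z$ is an inner node of the link of an edge $g\ne e$, and we let $\zeta$ be a new node subdividing $g$. Add a new, possibly parallel, edge $f=t\zeta$.

If $g$ exists and is incident to $t$, let $\zeta'$ be its other end; otherwise let $\zeta'=\zeta$. Then $t'$ and $\zeta'$ are distinct nodes of a subdivision of the 2-connected graph $\Gamma-t$. So they can be joined to $\omega$ by two paths meeting only in $\omega$. This gives two internally disjoint paths from $t$ to $\omega$, beginning with $e$ and $f$. As $\Gamma$ is 3-connected, one augmentation step in Menger's theorem gives three such paths, two of which still begin with $e$ and $f$.

Follow these paths in $\Phi+az$, starting at $a$. The first starts along the link of $e$, the second along $az$, and the third along an edge of the triangle containing $a$. At most two nodes of each triangle are used, and if two are used, they are consecutive on one path. Since all junctions of $\Gamma^v$ are triangles, an unused link, or the unused portion of the link of $g$, contains no used node except possibly $z$. Hence the paths contain all edges of $\Phi$ between their nodes, and in particular all monochromatic ones. □

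## 4. Finding a bipartite induced minor of large treewidth

This section is devoted to the following result.

THEOREM 4.1. *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, every graph $G$ with at most $n$ nodes and $\mathrm{tw}_\alpha(G)\ge n^\varepsilon$ satisfies $b(G)\ge n^\delta$.*

Call a class of graphs *tame* if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, each member $G$ with at most $n$ nodes and $b(G)\le n^\delta$ has $\mathrm{tw}(G)\le n^\varepsilon$. We first show that the $c$-colorable graphs are tame for each $c$, and then reduce the theorem to this case.

### 4.1. Star forests

Let $F$ be a spanning subgraph of $G$ whose components are stars, each with a designated center. For $U\subseteq V$, the components of $F[U]$ are called the *stars of $U$*, and $G[U]/F$ is obtained from $G[U]$ by contracting them. A star of $U$ with only one node is its own center.

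LEMMA 4.2. *There is a $C$ with the following property. Let $r\ge2$ be an integer, and let $G$ have at most $n$ nodes. If $b(G)\le r$ and $\mathrm{tw}(G[U]/F)\le r$ for all $U\subseteq V$, then*
$$\mathrm{tw}(G)\le r^{Ch}\,n^{1/h}\qquad\text{for every integer }h\ge1.$$

*Proof.* Slim pairs and the layering in Claim 2 below are adapted from [6].

By Corollary 3.4 there is an integer $r_1=r^{O(1)}$ that bounds the treewidth of every induced subgraph of $G$ whose nodes can be partitioned into two sets inducing maximum degree at most two. Put
$$t=2(r+1)^2,\qquad q=8(2r_1+1)(r+2)^4,\qquad p=q(r+1).$$
A pair of nonadjacent nodes is *slim* if it is not joined by $q$ paths with pairwise anticomplete interiors.

CLAIM 1. *Any $t$ centers of $F$ include a slim pair.*

*Proof.* If $Y$ is a set of centers, then $G[Y]=G[Y]/F$ is $(r+1)$-colorable. So the $t$ centers include a stable set $S$ of size $r+2$. Suppose that no pair in $S$ is slim. For each pair $e$ in $S$, take $q$ pairwise anticomplete interiors of induced paths joining it, and discard those that meet $S$. This leaves a family $\mathcal A_e$ of at least $q/2$ paths.

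For $e\ne e'$, the nodes of $\mathcal A_e\cup\mathcal A_{e'}$ induce a graph of treewidth at most $r_1$. In a tree decomposition of it, replace each node by the at most two paths containing it. This shows that the bipartite graph joining a path of $\mathcal A_e$ to a path of $\mathcal A_{e'}$ when they are not anticomplete has treewidth at most $2r_1+1$. So it has at most $2q(2r_1+1)$ edges.

Choose one path from each family, uniformly and independently. Two given choices fail to be anticomplete with probability at most $8(2r_1+1)/q=(r+2)^{-4}$. Hence some choice consists of pairwise anticomplete paths. Contracting them and keeping $S$, we obtain a bipartite induced minor containing a subdivision of $K_{r+2}$. This contradicts $b(G)\le r$. ◊

We will use the following procedure twice. Fix $U\subseteq V$ and put $X_0=\emptyset$. At step $i$, select some stars of $U\setminus X_{i-1}$. Add their centers to $X_{i-1}$ to obtain $X_i$, and let $L_i$ be the set of their other nodes. Each node of $L_i$ is a leaf of $F$ whose center lies in $X_i\setminus X_{i-1}$. Thus the sets $L_i$ are pairwise disjoint. Writing $X$ for the last set $X_i$, we have the following.

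($*$) *A set that meets $t$ of the sets $L_i$ has neighbors at $t$ distinct centers of $F$ in $X$.*

Let $f(N)$ be the largest number of internally disjoint paths that join some slim pair and have at most $N$ inner nodes in total. Put
$$M=\lceil4n^{1/h}\rceil,\qquad m=M(t+2),\qquad\lambda=6rp(t+2).$$

CLAIM 2. $f(N)\le mp+\lambda^2f(3N/M)$.

*Proof.* Let $u,v$ be a slim pair joined by $K>mp$ such paths, and let $U$ be the set of their inner nodes.

Let $U'\subseteq U$. Suppose that $G[U']/F$ has $p$ disjoint paths from stars adjacent to $u$ to stars adjacent to $v$. Contracting these paths and deleting the other nodes gives a graph of treewidth at most $r$. So $q$ of the paths are pairwise anticomplete, contradicting slimness. By Menger's theorem, fewer than $p$ stars of $U'$ therefore meet all paths from $u$ to $v$ through $U'$.

Run the procedure for $m$ steps, selecting such stars each time. Then $|X|\le mp$, and in $H=G[(U\setminus X)\cup\{u,v\}]$ every path from $u$ to $v$ meets every $L_i$. At least $K-mp$ of our paths lie in $H$.

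For $z$ in the component of $H$ containing $u$, let $d(z)$ be the least number of sets $L_i$ met by a walk from $u$ to $z$ in $H$. Then $d(u)=0$, $d(v)=m$, and $d$ changes by at most one along an edge. For $0\le j<M$ define the *strip*
$$S_j=\{z:\ j(t+2)+1\le d(z)\le j(t+2)+t+1\}.$$
The strips are pairwise anticomplete subsets of $U$. Every path from $u$ to $v$ in $H$ has a subpath in $S_j$ along which $d$ increases by $t$. This subpath meets at least $t$ of the sets $L_i$.

Let $Y$ be the set of centers of $F$ in $X$. Call a component of a strip *large* if it has at least $t$ neighbors in $Y$. By ($*$), the subpaths just found lie in large components. Let $g$ be the number of large components, and let $a$ be the number of adjacent pairs formed by a large component and a node of $Y$.

Split $Y$ into $r+1$ stable sets. Each of them forms a bipartite induced minor with the contracted large components. Hence $a\le r|Y|+r(r+1)g$. As $a\ge tg$, we get
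$$a\le2r|Y|\le2rmp=\lambda M/3.$$
So fewer than $M/3$ strips account for more than $\lambda$ of these pairs each. Also, fewer than $M/3$ strips have more than $3N/M$ nodes. Take a strip of neither kind.

By Claim 1, each of the $K-mp$ paths has a subpath in this strip that is adjacent to both nodes of a slim pair. At most $\lambda^2$ pairs occur. Therefore one slim pair is joined through the strip by at least $(K-mp)/\lambda^2$ internally disjoint paths. ◊

Since $f(N)=0$ for $N<1$, applying Claim 2 $h$ times gives $f(n)\le mp\lambda^{2h}\le r^{O(h)}n^{1/h}$. By Menger's theorem, every slim pair can be separated by deleting at most $f(n)$ other nodes.

Now let $A\subseteq V$. Run the procedure for $t$ steps with $U=V$. At step $i$, select at most $r+1$ stars whose deletion from $G-X_{i-1}$ leaves no component containing more than half of $A$. This is possible by Remark 2.1, applied to $(G-X_{i-1})/F$. Let $Z$ consist of $X$ and a minimum separator for each slim pair in $X$. Then
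$$|Z|\le t(r+1)+t^2(r+1)^2f(n).$$
A component of $G-Z$ containing more than half of $A$ would meet every $L_i$. By ($*$) and Claim 1, it would be adjacent to both nodes of a slim pair in $X$. This is impossible, as it avoids the separator of this pair. The lemma now follows from Remark 2.1. □

Let $\mathcal K(a,\Delta)$ be the class of graphs $G$ having a stable set $R$ such that $G-R$ is the union of $a$ star forests and a graph of maximum degree at most $\Delta$.

LEMMA 4.3. *Each class $\mathcal K(a,\Delta)$ is tame.*

*Proof.* We use induction on $a$. The case $a=0$ follows from Corollary 3.4. Let $a\ge1$ and $\varepsilon>0$. Put $h=\lceil2/\varepsilon\rceil$, and choose $\eta>0$ with $CC_0h\eta<\varepsilon/2$, where $C$ is the constant of Lemma 4.2. Take $\delta\le\eta$ from the tameness of $\mathcal K(a-1,\Delta+3)$ for the exponent $\eta$.

Let $G\in\mathcal K(a,\Delta)$ have at most $n$ nodes and $b(G)\le n^\delta$. Let $F$ be one of its star forests, made spanning by adding isolated nodes, and put $r=(\lfloor n^\eta\rfloor+1)^{C_0}$. If $\mathrm{tw}(G[U]/F)\ge r$ for some $U$, Lemma 2.7 gives an induced subgraph of treewidth greater than $n^\eta$ on which $F$ has maximum degree at most three. This subgraph belongs to $\mathcal K(a-1,\Delta+3)$, a contradiction. So Lemma 4.2 applies, and $\mathrm{tw}(G)\le r^{Ch}n^{\varepsilon/2}\le n^\varepsilon$ for large $n$. □

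### 4.2. Graphs of bounded chromatic number

Lemma 4.3 requires a bounded number of star forests. We now show how to obtain this from a graph of treewidth $n^\gamma$ by contracting small sets. We use the exponential shift clustering of Miller, Peng, Vladu, and Xu [18], and include the proof for our range of parameters.

LEMMA 4.4. *Let $\eta>0$, $\sigma\ge1$, $n\ge3$, and $c=\lceil2/\eta\rceil$. Every connected graph with at most $n$ nodes can be partitioned into clusters, each inducing a connected graph of radius at most $4\sigma n^\eta\ln n$, so that each ball of radius $\sigma$ meets at most $c$ clusters.*

*Proof.* Give each node $z$ an independent exponential variable $\theta_z$ of mean $\mu=2\sigma n^\eta$. Assign $v$ to the node $z$ maximizing $\theta_z-\mathrm{dist}(v,z)$. Almost surely there are no ties. If $v$ is assigned to $z$, then so is every node on a shortest path between them, and $\mathrm{dist}(v,z)\le\theta_z$. With probability at least $1-1/n$, all the $\theta_z$ are at most $2\mu\ln n$.

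Fix $v$ and put $\xi_z=\theta_z-\mathrm{dist}(v,z)$. If the cluster of $z$ meets the ball of radius $\sigma$ around $v$, then $\xi_z\ge\max\xi-2\sigma$. Condition on the set of $c$ nodes with the largest values and on all the other values, and let $\xi^*$ be the largest of the latter. If more than $c$ clusters meet the ball, then the top $c$ values are all at most $\xi^*+2\sigma$. They are conditionally independent, so by memorylessness this has probability at most $(2\sigma/\mu)^c\le n^{-2}$. The total failure probability is at most $2/n<1$. □

LEMMA 4.5. *For every $\gamma\in(0,1)$ there is a $d$ such that the following holds for large $n$. Every graph $H$ with at most $n$ nodes and $\mathrm{tw}(H)\le n^\gamma$ has partitions $\mathcal Q$ and $\mathcal P$ into connected sets, with $\mathcal Q$ refining $\mathcal P$, such that*

(i) *each part of $\mathcal P$ has at most $n^{4\gamma}$ nodes, and*

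(ii) *the edges of $H/\mathcal Q$ between different parts of $\mathcal P$ form a $d$-degenerate graph.*

*Proof.* Put $h=\lceil1/\gamma\rceil+1$, $\eta=\gamma/(2h)$, and $c=\lceil2/\eta\rceil$. Let $\rho_j=n^{2\eta(h+1-j)}$, so that $\rho_1=n^\gamma$ and $\rho_{h+1}=1$. We construct the parts in $h$ levels, starting from $H_1=H$.

At level $j$, treat each component $D$ of $H_j$ as follows. By Remark 2.1, choose a set $B$ of at most $(n^\gamma+1)n^\gamma$ nodes such that every component of $D-B$ has at most $|V(D)|/n^\gamma$ nodes. Apply Lemma 4.4 to $D$ with $\sigma=\rho_{j+1}+1$. For large $n$, the clusters have radius at most $\rho_j$. In each cluster meeting $B$, join a central node to the nodes of $B$ in the cluster by shortest paths within the cluster. The union of these paths is a part of $\mathcal Q$ of level $j$, and it has radius at most $\rho_j$.

The union $Z$ of these parts has at most $|B|(\rho_j+1)\le n^{4\gamma}$ nodes. The components of $H[Z]$ are parts of $\mathcal P$. Obtain $H_{j+1}$ from $H_j$ by deleting the sets $Z$ of all components. Component sizes fall by a factor of at least $n^\gamma$ at each level, so $H_{h+1}$ is empty. Thus we have partitions satisfying (i).

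An edge between different parts of $\mathcal P$ joins different levels. Let $Q\in\mathcal Q$ have level $i>j$. It lies in one component $D$ of $H_j$. Every part of level $j$ adjacent to $Q$ meets the ball in $D$ of radius $\rho_i+1\le\rho_{j+1}+1$ around the central node of $Q$. So there are at most $c$ such parts. Ordering the parts by level gives (ii) with $d=ch$. □

LEMMA 4.6. *For every $c$, the class of $c$-colorable graphs is tame.*

*Proof.* We use induction on $c$, the case $c=1$ being trivial. Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/8$. Suppose that $G$ is $c$-colorable, has at most $n$ nodes, and satisfies $b(G)\le n^\delta$ and $\mathrm{tw}(G)>n^\varepsilon$. Let $R$ be a color class. For $\delta$ small enough, induction gives $\mathrm{tw}(G-R)\le n^\gamma$.

Apply Lemma 4.5 to $G-R$, and add the nodes of $R$ to both partitions as singletons. By (i),
$$\mathrm{tw}(G/\mathcal P)+1\ge\mathrm{tw}(G)/n^{4\gamma}>n^{\varepsilon/2}.$$
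Apply Lemma 2.7 to $G/\mathcal Q$, with the partition induced by $\mathcal P$. We obtain an induced subgraph $G'$ of $G/\mathcal Q$ of treewidth greater than $n^{\varepsilon/(3C_0)}$. By (ii), $G'-R$ is the union of a $d$-degenerate graph and a graph of maximum degree at most three.

A $d$-degenerate graph is a union of $d$ forests, and hence of $2d$ star forests. As $R$ is still stable, $G'\in\mathcal K(2d,3)$. Since $d$ depends only on $\varepsilon$ and $b(G')\le n^\delta$, this contradicts Lemma 4.3 when $\delta$ is small enough. □

### 4.3. Arbitrary graphs

LEMMA 4.7. *For every $\gamma\in(0,1)$ there is a $c$ such that the following holds for large $n$. If $G$ has at most $n$ nodes and $b(G)\le n^{\gamma/100}$, then its nodes can be colored with $c$ colors so that every monochromatic component $D$ has $\alpha(D)\le n^\gamma$.*

*Proof.* Put $w=\lceil n^{\gamma/100}\rceil$ and $s=\lceil n^{\gamma/3}\rceil$. Given a nonempty set $U\subseteq V$, remove disjoint stable sets of size $s$ from it for as long as possible. Let $Z_U$ be the remainder, so that $\alpha(Z_U)<s$.

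Any two removed sets induce a bipartite graph of treewidth at most $w$, which has at most $2ws$ edges. Hence $G[U\setminus Z_U]$ has at most $w|U|^2/s$ edges. It does not have the grid of side $w+1$ as an induced minor, since this grid is bipartite and has treewidth $w+1$. By Theorem 2.4 there is a set $X_U\subseteq U\setminus Z_U$ with
$$|X_U|\le O(w^{3/2}s^{-1/2}\log n)\,|U|\le n^{-\gamma/7}|U|$$
such that each component of $G[U\setminus(Z_U\cup X_U)]$ has at most $2|U|/3$ nodes. Call the node sets of these components the *children* of $U$.

Starting from any nonempty set $U_0$, this defines a rooted tree of sets with at most $2\log_2n+1$ generations. The sets in one generation are disjoint. Thus the sets $X_U$ together contain at most $n^{-\gamma/8}|U_0|$ nodes, and the sets $Z_U$ partition the rest of $U_0$. Give $U$, and the nodes of $Z_U$, the color $\lfloor\log_s|U|\rfloor$. At most $3/\gamma+1$ colors are used.

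Incomparable sets of the tree are anticomplete. So a monochromatic component lies within a maximal set $U$ of its color. In each generation, at most $s$ subsets of $U$ have this color. The component is therefore covered by at most $s(2\log_2n+1)$ sets $Z_{U'}$, and its stability number is at most $s^2(2\log_2n+1)\le n^\gamma$.

Start with $U_0=V$, and repeat the construction on the uncolored nodes with new colors. After at most $8/\gamma+1$ rounds no node is left. □

*Proof of Theorem* 4.1. We may assume that $\varepsilon\le1$. Suppose that $b(G)<n^\delta$, with $\delta$ sufficiently small. Apply Lemma 4.7 with $\gamma=\varepsilon/3$ and contract the monochromatic components. The resulting graph $H$ is $c$-colorable and $b(H)\le b(G)$, so $\mathrm{tw}(H)\le n^{\varepsilon/3}$ by Lemma 4.6. Replacing each node in a tree decomposition of $H$ by its component gives
$$\mathrm{tw}_\alpha(G)\le n^{\varepsilon/3}(n^{\varepsilon/3}+1)<n^\varepsilon,$$
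a contradiction. □

## 5. Polyhedral consequences and concluding remarks

We begin with the upper bounds. In all running times we omit a factor polynomial in the encoding length of the weights.

PROPOSITION 5.1. *Let $G$ have $n\ge2$ nodes and $\mathrm{tw}_\alpha(G)\le k$. Then $\mathrm{NE}(G)$, $\mathrm{IBSP}(G)$, and $\mathrm{IND}(G)$ have extension complexity $n^{O(k)}$, and the general MIBSP can be solved in time $2^{O(k^2)}n^{O(k)}$.*

*Proof.* By [8], a tree decomposition whose bags have stability number at most $8k$ can be found in time $2^{O(k^2)}n^{O(k)}$. We may assume that it has at most $n$ bags. A *state* of a bag is an ordered pair of disjoint stable subsets of it. There are $n^{O(k)}$ states. Choices of states that agree on the intersections of adjacent bags correspond to pairs of disjoint stable sets of $G$. Dynamic programming over the states solves the problem.

For the formulation, take a probability distribution on the states of each bag, and require adjacent bags to induce the same distribution on their intersection. Such distributions can be glued along the tree into a distribution on pairs of disjoint stable sets. Every node and every edge lies in a bag, so $\mathrm{NE}(G)$ is a linear image of this polytope. Finally, $\mathrm{IBSP}(G)$ is a projection of $\mathrm{NE}(G)$, and
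$$\mathrm{IND}(G)=\{x:\ 0\le x\le x'\text{ for some }x'\in\mathrm{IBSP}(G)\}.\tag{3}$$
This gives the remaining bounds. □

We next turn a clean frame into a face.

LEMMA 5.2. *There is a $C$ such that the following holds. If $b(G)\ge k^C$ and $J$ is a planar cubic graph with at most $k$ nodes, then $\mathrm{COR}(J)$ is an affine image of a face of $\mathrm{NE}(G)$, and of a face of $\mathrm{IND}(G^\triangle)$.*

*Moreover, given a suitable frame, which depends only on $G$ and $J$, maximizing an integer linear function over $\mathrm{COR}(J)$ reduces in polynomial time to the general MIBSP on $G$, and to the MIBSP on $G^\triangle$.*

*Proof.* By Theorem 3.5, $G$ contains a clean frame of $\Gamma_k$. Restrict it to a subdivision of $J$ in which each edge is subdivided at least twice. We obtain a clean frame $\Phi$ of $J$ in which each link has a bichromatic edge with no end in a junction. Let $K$ consist of one such edge from each link.

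Delete from $\Phi$ the edges of $K$ and one edge of each triangle junction. What remains is a forest $T$ without isolated nodes, with one tree for each $v\in V(J)$. Let $U_v^0,U_v^1$ be the two sides of this tree. For $s\in\{0,1\}^{V(J)}$ put
$$W_s=\bigcup_{v\in V(J)}U_v^{s_v}.$$
These are exactly the subsets of $V(\Phi)$ that contain precisely one end of each edge of $T$.

CLAIM 1. *Every graph $G[W_s]$ is bipartite.*

*Proof.* A monochromatic edge of $G[W_s]$ belongs to $\Phi$, but not to $K$ or $T$. So it is a deleted triangle edge. As $\Phi$ is clean, all other edges of $G[V(\Phi)]$ incident to its ends belong to $T$. Hence this edge forms a component of $G[W_s]$. All other components are properly colored by the two colors of the frame. ◊

Write $y$ for the node variables and $x$ for the edge variables. The inequalities
$$-y_z\le0\quad(z\notin V(\Phi)),\qquad y_z+y_{z'}-2x_{zz'}\le1\quad(zz'\in E(T))\tag{4}$$
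are valid for $\mathrm{NE}(G)$. By Claim 1, the extreme points at which they are all tight are exactly those given by the sets $W_s$.

Let $zz'\in K$ join the trees of $u$ and $v$. On this face, $y_z$ is identically $s_u$ or $1-s_u$, $y_{z'}$ is identically $s_v$ or $1-s_v$, and $x_{zz'}=y_zy_{z'}$. So $s_u$, $s_v$, and $s_us_v$ are affine functions of $(y,x)$ with integer coefficients. They map the face onto $\mathrm{COR}(J)$.

In $G^\triangle$, let $p_z$ and $q_e$ be the variables of the pendant edges added at $z$ and at $g_e$. Set to zero all variables except $p_z$ for $z\in V(\Phi)$, $q_e$ for $e\in E(T)\cup K$, and $x_e$ for $e\in K$. Then require equality in
$$q_e\le1,\quad p_z+p_{z'}+q_e\le2\quad(e=zz'\in E(T)),\qquad x_e+q_e\le1\quad(e\in K).\tag{5}$$
These are valid for $\mathrm{IND}(G^\triangle)$, the last two kinds being dependent set inequalities of [7].

Let $I$ be an independent set on this face. For $e\in E(T)$ we have $q_e=1$, and exactly one end of $e$ has $p=1$. The other end is incident to no edge of $I$, since otherwise the ends of $I$ would induce a triangle. So the nodes of $G$ covered by $I$ form a set $W_s$, and $p=\chi^{W_s}$. Let $e=zz'\in K$. If both its ends lie in $W_s$, then $q_e=0$; otherwise $x_e=0$. Thus $x_e=p_zp_{z'}$.

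Conversely, for each $s$ these equations define an independent set, because its ends induce $G[W_s]$ together with pendant trees and isolated edges. So the affine map above, with $p$ in place of $y$, sends this face onto $\mathrm{COR}(J)$.

For the reductions, pull the objective back through the affine map. Then add $M$ times the sum of the left-hand sides of (4) or (5), where $M$ exceeds the sum of the absolute values of the pulled-back coefficients. The slacks are integers at 0–1 points, so all these inequalities are tight at an optimum. In the case of (5), all resulting weights are nonnegative. The edges whose variables were set to zero have weight zero, and they can be removed from an independent set without changing its weight. □

THEOREM 5.3. *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for large $n$. If $G$ has $n$ nodes and $\mathrm{tw}_\alpha(G)\ge n^\varepsilon$, then each of $\mathrm{NE}(G)$, $\mathrm{IND}(G^\triangle)$, and $\mathrm{IBSP}(G^\triangle)$ has extension complexity at least $2^{n^\delta}$.*

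*Proof.* By Theorem 4.1, Lemma 5.2 applies to a planar cubic graph $J$ of treewidth $n^{\Omega(1)}$, where the exponent depends only on $\varepsilon$. Theorem 2.5 gives the first two bounds. The third follows since, by (3), $\mathrm{xc}(\mathrm{IND}(G^\triangle))\le\mathrm{xc}(\mathrm{IBSP}(G^\triangle))+O(n^2)$. □

For the algorithmic lower bound we use the following hypothesis.

(H) *There is a $\beta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{m^\beta}$ decides the satisfiability of all formulas of length at most $m$.*

We can now state our main result.

THEOREM 5.4. *Let $\mathcal G$ be a class of graphs, and consider the following statements about its $n$-node members $G$.*

(i) $\mathrm{tw}_\alpha(G)\le n^{o(1)}$.

(ii) $\mathrm{xc}(\mathrm{NE}(G))\le2^{n^{o(1)}}$.

(iii) *The general MIBSP can be solved in time $2^{n^{o(1)}}$.*

*Then* (i) *and* (ii) *are equivalent and imply* (iii). *Under* (H), *all three are equivalent.*

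*If $\mathcal G$ is closed under attachments, the same holds with $\mathrm{IBSP}(G)$ or $\mathrm{IND}(G)$ in* (ii), *and with the MIBSP with nonnegative edge weights in* (iii).

*Proof.*

*Sufficiency of* (i). This is Proposition 5.1.

*Necessity of* (i). If (i) fails, there are an $\varepsilon>0$ and arbitrarily large graphs $G\in\mathcal G$ with $\mathrm{tw}_\alpha(G)\ge n^\varepsilon$. If $\mathcal G$ is closed under attachments, it also contains the graphs $G^\triangle$, which have $O(n^2)$ nodes. So each version of (ii) fails by Theorem 5.3.

For each such $G$, Theorem 4.1 allows us to apply Lemma 5.2 to a planar cubic graph $J$ that has a grid of side $n^{\Omega(1)}$ as a minor. Fix this minor and the frame.

Satisfiability of a formula of length at most $m$ reduces in polynomial time to the stable set problem in a planar graph $H$ [13]. A model of $H$ as a minor of a grid of side $O(|V(H)|)$ can be computed in polynomial time from a visibility representation [19]. So, for a suitable $m=n^{\Omega(1)}$, we obtain a model of $H$ in $J$.

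The stability number of $H$ is the maximum of $\sum_vs_v-2\sum_{uv\in E(H)}s_us_v$ over all 0–1 vectors $s$. Transfer this function to $J$, using one node of each branch set and one edge for each edge of $H$. Subtract a large multiple of $s_u+s_v-2s_us_v$ for every edge $uv$ inside a branch set. The result is an integer linear function on $\mathrm{COR}(J)$ with the same maximum.

By Lemma 5.2, an algorithm as in (iii) now yields circuits of size $2^{n^{o(1)}}=2^{m^{o(1)}}$ for satisfiability, with $G$, the frame, and the grid minor built in. This happens for infinitely many $m$, contradicting (H). □

Theorem 5.4 depends on the presence of edge weights. With node weights alone, the problem is trivial on complete bipartite graphs, although their tree-independence number can be linear in $n$. The same graphs show that closure under attachments cannot be omitted for $\mathrm{IND}(G)$, or for the MIBSP with nonnegative weights.

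The statements about $\mathrm{NE}(G)$ and the general MIBSP remain true if "bipartite" is replaced by "$r$-colorable" in the definition of the problem, for any fixed $r\ge2$. The face defined by (4) is unchanged, and a state in Proposition 5.1 then consists of $r$ stable sets.

Two questions remain. First, we have not determined whether the lower bound of Theorem 5.3 holds for $\mathrm{IBSP}(G)$ itself, without attachments or node variables. Second, our results do not separate polynomial from subexponential complexity. It would be interesting to know whether $\log\mathrm{xc}(\mathrm{NE}(G))$ and $\mathrm{tw}_\alpha(G)$ are polynomially related up to polylogarithmic factors in $n$.
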